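\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tf}{\tilde{f}}
\newcommand{\tz}{\tilde{z}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Update Rules\\
for Antitonic Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Henzi, M\"osching and D\"umbgen gave four rules for how an antitonic least
squares fit reacts when some responses are increased. We derive all four from
the definition of the fit, for an arbitrary binary relation, by raising the old
fit and lowering the new one on the same set of indices. No min-max formula is
needed, and the conclusion is somewhat stronger.

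\paragraph{Keywords:}
Comparison principle, monotone regression, pool-adjacent-violators algorithm

\paragraph{AMS subject classifications:}
62G08, 62-08
\end{abstract}

\section{Introduction}

Consider points $x_1,\ldots,x_m$ in a set $\mathcal{X}$, weights
$w_1,\ldots,w_m>0$, and any binary relation $\preceq$ on $\mathcal{X}$. Call a
vector $\bs f\in\R^m$ antitonic if $f_p\ge f_q$ whenever $x_p\preceq x_q$. The
antitonic vectors form a closed convex cone, so every response vector
$\bs z\in\R^m$ has a unique fit
\begin{equation}
\label{eq:A}
  A(\bs z)\ :=\ \argmin_{\bs f\ \text{antitonic}}\ \sum_{j=1}^m w_j(z_j-f_j)^2 .
\end{equation}
In isotonic distributional regression \citep{HZG}, this fit is needed for a long
sequence of vectors $\bs z$, each arising from its predecessor by an increase in
a few components. The main theoretical result of \citet{HMD}, their Lemma~2.1,
identifies fitted values and ties which survive such an increase. It is the
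basis of their abridged pool-adjacent-violators algorithm (PAVA).

Their proof is the only one of the full statement that we know of. It quotes two
descriptions of $A(\bs z)$: the min-max and max-min formulae, and a
characterization by averages over parts of level sets; see \citet{BBBB},
\citet{RWD} and \citet{DG}. These are then combined in two separate chains of
inequalities, each with an optimization over lower or upper sets and a
decomposition into level sets.

The proof in Section~\ref{sec:compare} quotes no result. It uses a single,
explicit set of indices and the sign of a one-sided derivative at a minimum. In
Section~\ref{sec:PAVA} we check that the validity of the abridged PAVA follows by
the same means.

\section{Comparing two antitonic least squares fits}
\label{sec:compare}

Throughout, $\bs f:=A(\bs z)$ and $\bs{\tf}:=A(\bs{\tz})$ are the fits of two
vectors $\bs z,\bs{\tz}\in\R^m$. Vectors are compared component-wise, and we set
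$\min\emptyset:=\infty$, $\max\emptyset:=-\infty$. Here is the result to be
proved.

\begin{Theorem}[Henzi, M\"osching and D\"umbgen]
\label{thm:main}
If $\bs z\le\bs{\tz}$ and $K:=\{k:\tz_k>z_k\}$, then:
\begin{description}
\item[(i)] $\bs f\le\bs{\tf}$.
\item[(ii)] If $f_i<\min_{k\in K}f_k$, then $\tf_i=f_i$.
\item[(iii)] If $\tf_i>\max_{k\in K}\tf_k$, then $\tf_i=f_i$.
\item[(iv)] If $f_i=f_j$ and $x_i,x_j\preceq x_k$ for every $k\in K$, then
$\tf_i=\tf_j$.
\end{description}
\end{Theorem}

All four parts come from one observation, which traces any change of the fit
back to a change of the responses.

\begin{Lemma}
\label{lem:key}
Let $\bs z,\bs{\tz}\in\R^m$ be arbitrary. For every index $i$ there is an index
$k$ such that $f_k\le f_i$, $\tf_k\ge\tf_i$ and
\[
  \tf_i-f_i\ \le\ \tf_k-f_k\ \le\ \tz_k-z_k .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
The set
\[
  S\ :=\ \{k:\ f_k\le f_i\ \text{and}\ \tf_k\ge\tf_i\}
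\]
contains $i$. Let $\bs 1_S$ be its indicator vector. We claim that
$\bs f+t\bs 1_S$ and $\bs{\tf}-t\bs 1_S$ are antitonic for small $t>0$. Indeed,
let $x_p\preceq x_q$.
\begin{itemize}
\item Raising $\bs f$ on $S$ can violate $f_p\ge f_q$ only if $q\in S$ and
$p\notin S$. Then $\tf_p\ge\tf_q\ge\tf_i$, so $p\notin S$ forces
$f_p>f_i\ge f_q$.
\item Lowering $\bs{\tf}$ on $S$ can violate $\tf_p\ge\tf_q$ only if $p\in S$
and $q\notin S$. Then $f_q\le f_p\le f_i$, so $q\notin S$ forces
$\tf_q<\tf_i\le\tf_p$.
\end{itemize}
Thus the finitely many constraints at risk hold strictly, which proves the
claim.

By \eqref{eq:A}, neither perturbation decreases the respective sum of squares.
Differentiating at $t=0$ gives
\begin{equation}
\label{eq:signs}
  \sum_{k\in S}w_k(z_k-f_k)\ \le\ 0\ \le\ \sum_{k\in S}w_k(\tz_k-\tf_k).
\end{equation}
Hence $z_k-f_k\le\tz_k-\tf_k$ for some $k\in S$, and this $k$ has the required
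properties.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:key}, with $\bs z$ and $\bs{\tz}$ interchanged, yields for each
$i$ an index $k$ with $f_i-\tf_i\le z_k-\tz_k\le0$. This is part~(i).

So if $\tf_i\ne f_i$, then $\tf_i-f_i>0$, and Lemma~\ref{lem:key} as stated
shows that
\begin{equation}
\label{eq:nested}
  f_k\ \le\ f_i\ <\ \tf_i\ \le\ \tf_k\qquad\text{for some}\ k\in K .
\end{equation}
This proves parts~(ii) and (iii).

If part~(iv) failed, say with $\tf_i>\tf_j$, then $\tf_i>\tf_j\ge f_j=f_i$. By
\eqref{eq:nested}, some $k\in K$ would satisfy $\tf_k\ge\tf_i>\tf_j$, although
$x_j\preceq x_k$ and $\bs{\tf}$ is antitonic.
\end{proof}

Statement \eqref{eq:nested} is stronger than parts~(ii) and (iii), because the
same $k$ serves at both ends. Moreover, this $k$ satisfies
$\tf_k\le f_k+\tz_k-z_k$. Therefore $\tf_i=f_i$ unless $f_i$ lies in one of the
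intervals $[f_k,\,f_k+\tz_k-z_k)$, $k\in K$, a condition which can be checked
before $\bs{\tf}$ is computed.

\paragraph{Relation to earlier arguments.}
Perturbing a fit by an indicator vector is a classical device \citep{BBBB,RWD}.
Each inequality in \eqref{eq:signs} could also be obtained by summing, over
level sets, the necessary conditions in Characterization~II of \citet{HMD}.
Comparing two minimizers on the difference of their superlevel sets is familiar
from submodular and total variation minimization \citep{Topkis,Chambolle}, and
\citet[Lemma~3.4(a)]{JMZ} argue in this way for two thresholds of one isotonic
regression problem. Part~(i) is classical as well. So is the bound
$\|\bs{\tf}-\bs f\|_\infty\le\|\bs{\tz}-\bs z\|_\infty$ contained in
Lemma~\ref{lem:key}; compare \citet{RW}. The point of the present note is to cut
each fit at its own value at $i$ and to retain the information that $k\in S$.
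Parts~(ii)--(iv) then need no further estimate.

\paragraph{Totally ordered covariates.}
Suppose that $\preceq$ is a total order $\le$ and that $x_1\le\cdots\le x_m$,
ties being allowed. Together with Theorem~\ref{thm:main}~(i), the next statement
is Corollary~2.2 of \citet{HMD}.

\begin{Corollary}
Let $\bs z\le\bs{\tz}$ and $1\le\ell<m$.
\begin{description}
\item[(a)] If $\tz_j=z_j$ for all $j>\ell$ and $f_\ell>f_{\ell+1}$, then
$\tf_j=f_j$ for all $j>\ell$.
\item[(b)] If $\tz_j=z_j$ for all $j\le\ell$ and $\tf_\ell>\tf_{\ell+1}$, then
$\tf_j=f_j$ for all $j\le\ell$.
\item[(c)] If $\tz_j=z_j$ for all $j\le\ell$, then $\tf_j=\tf_{j+1}$ for every
$j\le\ell$ with $f_j=f_{j+1}$.
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof]
Both fits are non-increasing in the index. In (a), $f_j<f_\ell\le f_k$ for all
$j>\ell$ and $k\in K$. In (b), $\tf_j>\tf_{\ell+1}\ge\tf_k$, and in (c),
$x_j,x_{j+1}\le x_k$, for all $j\le\ell$ and $k\in K$. Now apply parts~(ii),
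(iii) and (iv) of Theorem~\ref{thm:main}, respectively.
\end{proof}

\section{Validity of the sequential algorithm}
\label{sec:PAVA}

Now let $x_1<\cdots<x_m$. A block is a non-empty set $P$ of consecutive indices,
and its mean is $M_P:=\sum_{j\in P}w_j\tz_j\big/\sum_{j\in P}w_j$.

\paragraph{Fact.}
Suppose that $\bs{\tf}$ has the constant value $r$ on a block
$P=\{p,\ldots,q\}$. If $q<m$ and $\tf_{q+1}<r$, then $M_P\ge r$. If $p>1$ and
$\tf_{p-1}>r$, then $M_P\le r$.

\medskip
Indeed, for small $t>0$, the vector $\bs{\tf}-t\bs 1_P$ is antitonic in the
first case and $\bs{\tf}+t\bs 1_P$ in the second, so we may differentiate as in
\eqref{eq:signs}.

\paragraph{The algorithm.}
Let $\bs z\le\bs{\tz}$ with $K=\{j_o\}$. Let $P_1,\ldots,P_d$ be the maximal
blocks on which $\bs f$ is constant, listed from left to right, and let
$j_o\in P_s=\{a,\ldots,b\}$. Start with the partition
\begin{equation}
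\label{eq:start}
  P_1,\ \ldots,\ P_{s-1},\quad\{a,\ldots,j_o\},\quad\{j_o+1\},\ \ldots,\ \{b\}
\end{equation}
of $\{1,\ldots,b\}$. While some block $P$ and its right neighbor $Q$ satisfy
$M_P\le M_Q$, replace them by $P\cup Q$. At the end, set $g_j:=M_P$ for $j$ in a
final block $P$, and $g_j:=f_j$ for $j>b$. The abridged PAVA of \citet{HMD} is
this procedure, with the blocks processed from left to right.

\begin{Corollary}
For any order of pooling, $\bs g=A(\bs{\tz})$.
\end{Corollary}

\begin{proof}[\bf Proof]
By parts~(ii) and (iv) of Theorem~\ref{thm:main}, $\tf_j=f_j=g_j$ for $j>b$, and
$\bs{\tf}$ is constant on each block in \eqref{eq:start}. Pooling preserves the
latter property: if $\bs{\tf}$ has values $r>r'$ on neighboring blocks $P$ and
$Q$, the Fact gives $M_P\ge r>r'\ge M_Q$, so these two blocks are not pooled.

The final block means are decreasing. If $b<m$, then
$\tf_b\ge f_b>f_{b+1}=\tf_{b+1}$ by part~(i), so the Fact gives
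$g_b\ge\tf_b>g_{b+1}$. Hence $\bs g$ is antitonic. On each block, the mean is
the best constant approximation to $\bs{\tz}$, so $\bs g$ fits $\bs{\tz}$ at
least as well as $\bs{\tf}$ does. By uniqueness, $\bs g=\bs{\tf}$.
\end{proof}

\end{document}
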